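# The Price of Not Knowing the Iteration Count in Penalized Least-Squares Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative image reconstruction is often stopped at a time that is not known in advance. Without a regularizer this costs nothing, because conjugate gradients attain the optimal leading error constant without knowing the iteration count. This paper shows that with general convex regularizers the cost is strictly positive, but small. We consider deterministic methods that access the regularizer through its proximal mapping, in unrestricted dimension, and that are not told the initial distance $R$ to the solution set. Let $L$ bound the Hessian of the quadratic data term. If the number $N$ of forward projections is known, the best worst-case cost error is $(\pi^2/32+o(1))LR^2/N^2$. Our main theorem states that no method, however adaptive, attains this constant after both $N$ and $10N$ projections. We also construct an over-relaxed linearized augmented Lagrangian (AL) method that chooses its penalty parameter by feedback and achieves $(1/3+o(1))LR^2/N^2$ without knowing $N$. Asymptotically, an unknown iteration count therefore costs a positive fraction of extra projections, and that fraction is less than 4%.

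**Index Terms:** Statistical image reconstruction, augmented Lagrangian, continuation, anytime algorithms, lower bounds.

## I. Introduction

Statistical reconstruction in X-ray computed tomography (CT) commonly minimizes a weighted least-squares term plus a convex regularizer [1]. Forward and back-projections dominate the run time, so their number is the natural measure of work. That number is often decided during the run. One would therefore like an *anytime* method, whose parameters do not depend on the final iteration count.

Nien and Fessler proposed a linearized AL method (LALM) with a decreasing penalty parameter [2]. They then doubled its observed speed by over-relaxing a redundant equality constraint [3]. The decreasing sequence, called continuation, is an anytime rule derived from a quadratic problem without regularization. The theorems in [3] give an $O(1/N)$ rate for a fixed penalty. This leaves open how fast continuation can be with a general regularizer, and how much room remains for any other algorithm.

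To compare methods, write the worst-case cost error as $(c+o(1))LR^2/N^2$. FISTA has the bound $c=2$ [4]. OptISTA has $c=1$, uses $N$ in its step sizes, and is optimal when the data term is an arbitrary smooth convex function [5]. To our knowledge it also has the best published bound for a quadratic data term with a general regularizer. For unregularized least squares the optimal constant is $c=1/8$ [6]. For ball constraints, Carmon and Duchi gave upper and lower bounds that agree up to a numerical factor [7].

In several classical settings, knowing $N$ does not improve the optimal constant. Conjugate gradients attain $c=1/8$ as an anytime method. The optimized gradient method has an anytime sequence with the optimal leading constant for smooth convex functions [8], [9]. Prox-ITEM has the optimal distance bound among span methods at every iteration for strongly convex composite problems [10]. The barriers to anytime acceleration that we know concern restricted algorithms: gradient descent with prescribed steps [11], and nonadaptive methods measured by the last gradient norm [12]. In online learning, a gap between known and unknown horizons holds against all algorithms [13].

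This paper establishes such a gap for penalized least squares. In the oracle model of Section II-A, let $c_{\rm known}$ and $c_{\rm any}$ be the best constants with and without knowledge of $N$. We prove

$$
0.308\ldots=\frac{\pi^2}{32}=c_{\rm known}\;<\;c_{\rm any}\;\le\;\frac13 . \tag{1}
$$

The strict inequality is the main result. It holds against all deterministic methods in the model, with unlimited memory and any finite number of proximal evaluations. The last inequality is attained by a relaxed LALM whose continuation sequence is chosen by feedback. Its leading constant is one sixth of that of FISTA and one third of that of OptISTA. We do not determine the exact value of $c_{\rm any}$.

Our algorithm takes its splitting and relaxation from [3]. It accumulates affine minorants, as estimate-sequence methods do [14], and varies its step sizes, as accelerated primal-dual methods do [15]. Adapting a convergence certificate to the observed oracle answers also appears in [16]. The lower bound uses the resisting-oracle principle of [17], with an adversary that keeps two different problems consistent with its answers.

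Section II presents the model and the algorithms. Section III states the lower bound, Section IV specializes the algorithm to CT, and Section V concludes. Complete proofs are in the supplementary material that follows.

## II. Relaxed linearized AL methods with continuation

### A. Preliminaries

Consider

$$
\hat x\in\arg\min_x\Big\{\Psi(x)\triangleq\tfrac12\|y-Ax\|^2+h(x)\Big\}, \tag{2}
$$

where $A$ is a linear map between real Hilbert spaces and $h$ is closed, proper and convex. After scaling and translation, $\|A\|\le1$ and the initial image is $0$. Put

$$
Q\triangleq A'A,\qquad G\triangleq I-Q .
$$

Both operators are positive semi-definite. We write $\langle x,z\rangle_Q=\langle x,Qz\rangle$ and $\|x\|_Q^2=\langle x,x\rangle_Q$, and likewise for $G$.

A *method* is any deterministic procedure that knows $y$ and may request products with $A$, products with $A'$, values of $h$, and values of $\operatorname{prox}_{rh}$ for any $r>0$. Only products with $A$ are counted. Between two of them the method may make finitely many other requests.

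Let $x_N$ be the image reported after $N$ counted products. Let $R$ be the distance from $0$ to the solution set; the method is not told $R$. Define

$$
\mathcal E_N\triangleq\sup\frac{\Psi(x_N)-\min\Psi}{R^2},
$$

where the supremum is over problems (2) with image and data space $\ell_2$ and $0<R<\infty$. The constants in (1) are

$$
c_{\rm known}\triangleq\lim_{N\to\infty}\ \inf_{\rm methods}N^2\mathcal E_N,
\qquad
c_{\rm any}\triangleq\inf_{\rm methods}\ \limsup_{N\to\infty}N^2\mathcal E_N .
$$

### B. A relaxed step with two parameters

Our algorithms keep a state $S=(\bar x,u,\gamma,a)$, consisting of three images and a scalar. The reported image is $\bar x$. Write $e\triangleq u-\bar x$. We call $S$ *valid* if $h(\bar x)<\infty$ and

$$
h(z)\ge h(\bar x)-\langle Qu-A'y,\,z-\bar x\rangle-\langle\gamma,z\rangle_G-a\quad\text{for all }z. \tag{3}
$$

Its quality is measured by the potentials

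$$
\Phi_{\kappa,\beta}(S)\triangleq a+\tfrac\kappa2\|e\|_Q^2+\tfrac\beta2\|\gamma\|_G^2 .
$$

A step is specified by a *target* $(\kappa,\beta)$ with $\frac12\le\kappa\le1$ and $\beta\ge2$. Let $r\ge1$ solve $\beta=2r+\kappa(r-1)^2$, and set

$$
\rho=\frac1r,\qquad \lambda=\frac{2r}{\beta},\qquad \beta_-=\kappa(r-1)^2,\qquad \kappa_-=\frac{\beta}{(r+1)^2}. \tag{4}
$$

Here $\rho$ is the AL penalty parameter. Compute

$$
\begin{cases}
x=\operatorname{prox}_{rh}\big(\beta_-G\gamma+Q(\bar x+\kappa_-e)-r\,[\,Q(u-\kappa_-e)-A'y\,]\big)\\
\tilde u=u-\kappa_-e+\rho\,(x-\bar x-\kappa_-e)\\
\tilde\gamma=\rho\,(x-\beta_-\gamma).
\end{cases} \tag{5}
$$

For a weight $0<\ell\le1$, define the new state $S(\ell)$ by

$$
\begin{cases}
(\bar x,u,\gamma)(\ell)=(1-\ell)(\bar x,u,\gamma)+\ell\,(x,\tilde u,\tilde\gamma)\\
a(\ell)=(1-\ell)a-\ell\langle\tilde\gamma,x\rangle_G-\ell(1-\ell)\langle\tilde u-u,\,x-\bar x\rangle_Q .
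\end{cases} \tag{6}
$$

A *full step* uses $\ell=\lambda$. If $Q\bar x$, $Qu$ and $Q\gamma$ are stored, then (5) needs no projection, and updating the state needs only $Qx$.

This family contains a relaxed LALM of [3]. Take full steps with targets $(\frac12,2k^2)$, and put $p=(u+\bar x)/2$ and $v=\beta\gamma$. The updates become

$$
p^+=p+\tfrac{2\rho}{1+\rho}(x-p),\qquad v^+=2x-v .
$$

This is the quadratic-loss iteration of [3] with relaxation parameter two. Its two auxiliary images are $Qp-A'y$ and $Gv+A'y$.

### C. Predetermined continuation

We first establish the benchmark for a known iteration count.

**Theorem 1.** *Let $\vartheta=\pi/(4N)$. From the zero state, take $N$ full steps with targets*

$$
\kappa_k=\frac1{2\cos^2k\vartheta},\qquad \beta_k=\frac{2\sin^2k\vartheta}{\sin^2\vartheta},\qquad k=1,\dots,N. \tag{7}
$$

*Then $\Psi(\bar x)-\Psi(z)\le\frac12\sin^2\vartheta\,\|z\|_G^2$ for every $z$. In the model of Section II-A, $c_{\rm known}=\pi^2/32$.*

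*Proof.* See Sections S-I-B and S-II-C. ∎

The schedule (7) starts near $\kappa=\frac12$, where $\beta$ grows fastest. It ends at $\kappa=1$, where the potential controls the cost error. Timing this transition requires $N$. Staying at $\kappa=1$ gives an anytime method, but our bound for it has $c=\frac12$.

### D. Continuation by feedback

To do better, we keep a whole curve of potentials nonpositive. Define

$$
w(\kappa)\triangleq\tfrac32+\tfrac35(1-\kappa)-\tfrac1{50}(1-\kappa)^2,
\qquad
V_k(S)\triangleq\max_{1/2\le\kappa\le1}\Phi_{\kappa,\,k^2w(\kappa)}(S). \tag{8}
$$

Each step aims at the point of the curve that is predicted to attain the maximum after the step. For a trial value $\kappa$, let $\delta e$ and $\delta\gamma$ be the increments produced by a full step with target $(\kappa,k^2w(\kappa))$. The predicted slope along the curve is

$$
g(\kappa)\triangleq\tfrac12\|e\|_Q^2+\langle Qe,\delta e\rangle+k^2w'(\kappa)\Big(\tfrac12\|\gamma\|_G^2+\langle G\gamma,\delta\gamma\rangle\Big). \tag{9}
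$$

This function is continuous. Evaluating it takes one proximal mapping and no projection.

> **Algorithm 1: Relaxed LALM with feedback continuation.**
>
> From the zero state, take $2n_0$ full steps with targets $(1,j^2+1)$, $j=1,\dots,2n_0$. Then, for $k=n_0+1,n_0+2,\dots$:
>
> 1. If $g(1)\ge0$, set $\kappa=1$. Otherwise, if $g(\frac12)\le0$, set $\kappa=\frac12$. Otherwise, use bisection to find $\kappa\in[\frac12,1]$ within $k^{-2}$ of a zero of $g$.
> 2. Compute (5) for the target $(\kappa,k^2w(\kappa))$, and compute $Qx$.
> 3. Replace $S$ by whichever of $S(\lambda)$ and $S(\lambda/4)$ has the smaller $V_k$.

**Theorem 2.** *There is an absolute constant $n_0$ such that, for every problem (2) with $\|A\|\le1$ and every $z$, the image $x_N$ after $N$ steps of Algorithm 1 satisfies*

$$
\Psi(x_N)-\Psi(z)\le
\begin{cases}
\dfrac{\|z\|_G^2}{2(N^2+1)},&N\le2n_0,\\[3mm]
\dfrac{\|z\|_G^2}{3(N-n_0)^2},&N>2n_0 .
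\end{cases}
$$

*Step $N$ uses one product with each of $A$ and $A'$, $O(\log(N+1))$ exact proximal mappings, and a bounded number of stored images. In particular, $c_{\rm any}\le\frac13$.*

*Proof.* See Section S-I-B. ∎

## III. No method is optimal at two iteration counts

**Theorem 3.** *There are absolute constants $\delta>0$ and $N_0$ such that, for every $N\ge N_0$, every deterministic method in the model of Section II-A satisfies*

$$
\max\big\{N^2\mathcal E_N,\ (10N)^2\mathcal E_{10N}\big\}\ge\frac{\pi^2}{32}+\delta .
$$

*This holds even if the method knows $N$ and $h$ is restricted to indicator functions of polyhedra. In particular, $c_{\rm any}>c_{\rm known}$.*

*Proof.* See Section S-II. ∎

In a classical lower bound, each product reveals one new direction, and every useful query explores it. Our adversary keeps two unexplored directions, and each product advances only one combination of them.

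The first direction carries a worst-case problem for $N$ products. The second must be explored before the method can safely exceed certain upper bounds on the image. If the method spends a fixed fraction of its effort on the second direction, it is suboptimal after $N$ products. If it does not, the adversary switches to a solution beyond those bounds, and the method is still behind after $10N$ products.

## IV. X-ray CT image reconstruction

Consider the CT cost

$$
\Psi(x)=\tfrac12\|y-Ax\|_W^2+\mathsf R(x)+\iota_\Omega(x),
$$

with statistical weights $W$, a convex regularizer $\mathsf R$, and a box constraint $\Omega$. Let $D\succeq A'WA$ be diagonal and positive definite, as in [18]. Use $D^{1/2}(x-x^{(0)})$ as the unknown and $W^{1/2}AD^{-1/2}$ as the system matrix. For $N>2n_0$, Theorem 2 gives

$$
\Psi(x_N)-\Psi(\hat x)\le\frac{\|x^{(0)}-\hat x\|^2_{D-A'WA}}{3(N-n_0)^2}.
$$

The numerator is the majorization term that appears in the $O(1/N)$ bound of [3]. This statement assumes full projections, without ordered subsets. It also assumes exact proximal mappings of $\mathsf R+\iota_\Omega$ in the metric $D$. These are denoising problems that do not involve $A$.

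## V. Discussion and conclusions

In the model studied here, general convex regularization destroys the simultaneous optimality enjoyed by conjugate gradients. The loss is small. The work needed for a guaranteed accuracy scales as $\sqrt c$, and $\sqrt{32/(3\pi^2)}<1.04$. Hence no deterministic method improves the asymptotic worst-case projection count of Algorithm 1 by more than 4%, even if it knows when it will be stopped.

The exact value of $c_{\rm any}$ remains open. We have not computed $\delta$ or $n_0$, and we make no claim about performance at clinical iteration counts. Theorem 3 does not cover randomized methods, methods that are told $R$, or methods given a full description of $h$.

---

# Supplementary Material

Notation introduced in each of the two parts is local to that part.

## S-I. Convergence rate analyses

### A. Preliminaries

**Lemma 1.**

(a) *If $S$ is valid, so is $S(\ell)$. The state $S(1)$ is always valid.*

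(b) *$\Phi_{\kappa,\beta}(S(\lambda))=(1-\lambda)\,\Phi_{\kappa_-,\beta_-}(S)$, and $\frac12\le\kappa_-\le\kappa$.*

(c) *If $S$ is valid and $\Phi_{1,\beta}(S)\le0$, then $\Psi(\bar x)-\Psi(z)\le\|z\|_G^2/(2\beta)$ for all $z$.*

*Proof.* (a) The optimality condition in (5) is $A'y-Q\tilde u-G\tilde\gamma\in\partial h(x)$. This gives (3) for $S(1)$. Average it with (3) for $S$, using the convexity of $h$ and the identity

$$
(1-\ell)\langle u,\bar x\rangle_Q+\ell\langle\tilde u,x\rangle_Q=\langle u(\ell),\bar x(\ell)\rangle_Q+\ell(1-\ell)\langle\tilde u-u,x-\bar x\rangle_Q .
$$

(b) From (4),

$$
1-\lambda=\beta_-/\beta,\qquad \kappa\lambda(1-\rho)^2=2(1-\lambda)\rho,\qquad \frac1{\kappa_-}=\frac{1-\lambda}{\kappa}+2\lambda . \tag{10}
$$

The last identity gives the range of $\kappa_-$. Since $\beta\gamma(\lambda)=\beta_-\gamma+2r\tilde\gamma$ and $x=\beta_-\gamma+r\tilde\gamma$,

$$
\tfrac\beta2\|\gamma(\lambda)\|_G^2-\lambda\langle\tilde\gamma,x\rangle_G=(1-\lambda)\tfrac{\beta_-}2\|\gamma\|_G^2 .
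$$

Put $Y=x-\bar x-\kappa_-e$. Then

$$
x-\bar x=Y+\kappa_-e,\qquad \tilde u-u=\rho Y-\kappa_-e,\qquad \delta e=-2\lambda\kappa_-e-\lambda(1-\rho)Y. \tag{11}
$$

Expand

$$
\tfrac\kappa2\|e+\delta e\|_Q^2-\lambda(1-\lambda)\langle\rho Y-\kappa_-e,\;Y+\kappa_-e\rangle_Q .
$$

By (10), the coefficients of $\|Y\|_Q^2$ and $\langle Y,e\rangle_Q$ vanish, and the coefficient of $\|e\|_Q^2$ is $(1-\lambda)\kappa_-/2$. Adding the $G$ and $Q$ parts proves (b).

(c) By (3),

$$
\Psi(\bar x)-\Psi(z)\le a+\tfrac12\|e\|_Q^2-\tfrac12\|z-u\|_Q^2+\langle\gamma,z\rangle_G\le\Phi_{1,\beta}(S)+\frac{\|z\|_G^2}{2\beta}.\qquad∎
$$

In the rest of this part, all implied constants are absolute.

**Lemma 2.** *There is $\epsilon>0$ such that, for all large $k$ and all $\kappa\in[\frac12,1]$, the target $(\kappa,k^2w(\kappa))$ satisfies*

$$
\beta_-\le(k-1)^2w(\kappa_-)-\epsilon k .
$$

*Proof.* The ratio $r/k$ is a smooth function of $(\kappa,1/k)$ near $1/k=0$, with limit $\sqrt{w/\kappa}$. Therefore

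$$
\lambda=\frac{2}{k\sqrt{\kappa w}}+O(k^{-2}),\qquad \kappa_-=\kappa-\lambda\kappa(2\kappa-1)+O(k^{-2}).
$$

Since $\beta_-=(1-\lambda)k^2w$,

$$
(k-1)^2w(\kappa_-)-\beta_-=\frac{2k}{\sqrt{\kappa w}}\Big[w-\kappa(2\kappa-1)w'-w\sqrt{\kappa w}\Big]+O(1).
$$

By compactness, it suffices to show that the bracket is positive on $[\frac12,1]$. On this interval, $w'\le-0.58$ and $w\le2.1-0.6\kappa\le1.8$. Positivity is clear if $\kappa w<1$. Otherwise use $\sqrt{\kappa w}-1\le(\kappa w-1)/2$ to bound the bracket below by

$$
0.58\,\kappa(2\kappa-1)-0.9\,(2.1\kappa-0.6\kappa^2-1)=1.7\kappa^2-2.47\kappa+0.9 .
$$

The discriminant is $6.1009-6.12<0$. ∎

For the value $\kappa$ selected at index $k$, define the following vectors in $\mathbb R^2$:

$$
\begin{aligned}
z&=\tfrac12\big(\|e\|_Q^2,\;k^2\|\gamma\|_G^2\big),&
q&=\tfrac12\big(\|\delta e\|_Q^2,\;k^2\|\delta\gamma\|_G^2\big),\\
z^{\rm lin}&=z+\big(\langle e,\delta e\rangle_Q,\;k^2\langle\gamma,\delta\gamma\rangle_G\big),&
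z^+&=z^{\rm lin}+q .
\end{aligned}
$$

Thus $z^+\ge0$ is the value of $z$ after a full step. Put $\sigma=z_1+z_2$, $|q|=q_1+q_2$, $n=(\kappa,w(\kappa))$ and $n'=(1,w'(\kappa))$. Then $g(\kappa)=n'\cdot z^{\rm lin}$.

**Lemma 3.** *If $k$ is large and $\kappa$ is selected by bisection, then $|g(\kappa)|=O((\sigma+|q|)/k^2)$.*

*Proof.* Let $\kappa^*$ be a zero of $g$ with $|\kappa-\kappa^*|\le k^{-2}$, and put $b=\sqrt{\sigma+|q|}$. The quantities $\kappa_-$, $k\rho$, $k\lambda$ and $\beta_-/k^2$ are uniformly Lipschitz in $\kappa$, and they lie between positive constants. By (11) and $\delta\gamma=\lambda(\tilde\gamma-\gamma)$, each of

$$
\|e\|_Q,\qquad k\|\gamma\|_G,\qquad \|Y\|_Q/k,\qquad \|\tilde\gamma\|_G
$$

is $O(b)$.

Replace $\kappa$ by $\kappa^*$ while holding $x$ fixed. This changes $\tilde u$ by $O(b/k^2)$ in $\|\cdot\|_Q$ and $\tilde\gamma$ by $O(b/k^2)$ in $\|\cdot\|_G$. Hence it changes $Q\tilde u+G\tilde\gamma$ by $O(b/k^2)$ in norm.

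As a function of $x$, the vector $Q\tilde u+G\tilde\gamma$ is $\rho x$ plus a constant. Monotonicity of $\partial h$ therefore shows that the two proximal points differ by $O(b/k)$. Consequently $\delta e=\lambda(\tilde u-x-e)$ and $k\,\delta\gamma$ change by $O(b/k^2)$ in their respective seminorms. Equation (9) gives $|g(\kappa)-g(\kappa^*)|=O(b^2/k^2)$. ∎

### B. Main results

*Proof of the upper bound in Theorem 1.* For the targets (7), $r=\sin((2k-1)\vartheta)/\sin\vartheta$. Indeed, $\beta_k-\beta_{k-1}=2r$, and

$$
r+1=\frac{2\sin k\vartheta\,\cos(k-1)\vartheta}{\sin\vartheta},\qquad
r-1=\frac{2\cos k\vartheta\,\sin(k-1)\vartheta}{\sin\vartheta}.
$$

These identities give $(\kappa_-,\beta_-)=(\kappa_{k-1},\beta_{k-1})$. The first step has $\lambda=1$. By Lemma 1, all subsequent states are valid and satisfy $\Phi_{\kappa_k,\beta_k}=0$. Since $\kappa_N=1$ and $\beta_N=1/\sin^2\vartheta$, Lemma 1(c) gives the bound. ∎

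*Proof of Theorem 2.* The target $(1,j^2+1)$ has $r=j$, $\beta_-=(j-1)^2$ and $\kappa_-\le1$. The potential is nondecreasing in both parameters. By Lemma 1 and induction, all states are valid, and $\Phi_{1,j^2+1}\le0$ after step $j\le2n_0$. This proves the first bound. Since $w\le2$, it also gives $V_{n_0}\le0$ when the feedback steps begin.

We show that, for all large $k$,

$$
V_{k-1}(S)\le0\quad\Longrightarrow\quad\min\{V_k(S(\lambda)),\,V_k(S(\lambda/4))\}\le0 . \tag{12}
$$

Let $H(\xi)=\max_{1/2\le t\le1}\{t\xi_1+w(t)\xi_2\}$. This function is sublinear, and $V_k(S)=a+H(z)$. Because $w$ is quadratic,

$$
H(\xi)-n\cdot\xi=\max_{d:\ \kappa+d\in[1/2,1]}\Big\{d\,n'\cdot\xi-\tfrac1{50}d^2\xi_2\Big\}. \tag{13}
$$

For every $d$ in this range, the selection rule and Lemma 3 give

$$
d\,g(\kappa)\le O\big((\sigma+|q|)/k^2\big). \tag{14}
$$

Lemmas 1(b) and 2, together with $V_{k-1}(S)\le0$, give

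$$
a(\lambda)+n\cdot z^+\le-\frac{\epsilon z_2}{2k}. \tag{15}
$$

*Large increments.* Since $z^+\ge0$, we have $z_2^{\rm lin}\ge-q_2$. Thus (13)–(15) imply

$$
a(\lambda)+H(z^{\rm lin})\le-n\cdot q+\tfrac1{200}|q|+O\big((\sigma+|q|)/k^2\big).
$$

At $S(\lambda/4)$, the vector $z$ becomes $\frac34z+\frac14z^{\rm lin}+\frac1{16}q$, and

$$
a(\lambda/4)=\tfrac34a+\tfrac14a(\lambda)-\tfrac3{16}\lambda^2\langle\tilde u-u,x-\bar x\rangle_Q .
$$

By (11),

$$
\lambda^2\langle\tilde u-u,x-\bar x\rangle_Q=\lambda^2\rho\|Y\|_Q^2+\lambda\kappa_-\langle e,\delta e\rangle_Q+\lambda^2\kappa_-^2\|e\|_Q^2\ge-\lambda(\sigma+|q|).
$$

Also, $V_k(S)\le V_{k-1}(S)+4\sigma/k$, $H(q)\le2\,n\cdot q$, and $n\cdot q\ge|q|/2$. Sublinearity of $H$ now yields

$$
V_k(S(\lambda/4))\le-\tfrac18\,n\cdot q+\tfrac1{800}|q|+O\big((\sigma+|q|)/k\big)\le-\tfrac1{20}|q|+O(\sigma/k).
$$

Hence there is an absolute $M$ such that (12) holds whenever $|q|\ge M\sigma/k$.

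*Small increments.* Suppose $|q|<M\sigma/k$. Then $\sigma>0$, and both $z^{\rm lin}$ and $z^+$ equal $z+O(\sigma/\sqrt k)$.

If $z_2\le\sigma/2$, then $n'\cdot z\ge\sigma/5$, because $w'\ge-0.6$. For large $k$, both $g(\kappa)$ and $n'\cdot z^+$ exceed $\sigma/10$. The selection rule and Lemma 3 force $\kappa=1$. Then (13) gives $H(z^+)=n\cdot z^+$, and (15) gives $V_k(S(\lambda))\le0$.

If $z_2>\sigma/2$, then $z_2^+\ge\sigma/4$ for large $k$. By (13) and (14),

$$
H(z^+)-n\cdot z^+\le O(\sigma/k^2)+\max_d\Big\{|d|\,|q|-\frac{d^2\sigma}{200}\Big\}=O(\sigma/k^2).
$$

By (15), $V_k(S(\lambda))\le-\epsilon\sigma/(4k)+O(\sigma/k^2)\le0$ for large $k$.

This proves (12) beyond an absolute threshold, which we take as $n_0$. Index $k$ corresponds to step $N=k+n_0$. Since $w(1)=\frac32$, Lemma 1(c) gives the second bound. Bisection takes $O(\log k)$ evaluations of $g$. ∎

## S-II. Lower bounds

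### A. Preliminaries

Throughout this part, $T=\pi/2$. The next lemma supplies the shape of the comparison image used against the output $x_{10N}$.

**Lemma 4.** *There are $t_1\in(0,T)$ and a smooth function $\zeta>0$ on $[0,T]$ with the following properties. First, $\zeta=1$ on $[0,t_1]$, $\mu\triangleq\zeta''+\zeta\ge0$, and*

$$
\nu\triangleq-\zeta(T)\zeta'(T)+\int_0^T\mu\,(\zeta-1)>0,\qquad B\triangleq\int_0^T\zeta^2>T .
$$

*Second, for every $\eta_0>0$ there are smooth positive functions $\tilde\eta,\tilde\zeta$ on $[T,10T]$ with $\tilde\eta(T)=\eta_0$ and $\tilde\zeta(T)=\nu/\eta_0$ such that*

$$
100\,\Gamma>B', \tag{16}
$$

*where*

$$
\tilde p\triangleq-\frac{(\tilde\eta\tilde\zeta)'}{\tilde\eta},\qquad
\Gamma\triangleq2\nu-\int_T^{10T}(\tilde\eta^2+\tilde p^2),\qquad
B'\triangleq B+\int_T^{10T}\tilde\zeta^2 .
$$

*Proof.* Set $\zeta(t)=\cos t+\int_0^t\sin(t-s)\mu(s)\,ds$. Take smooth functions $\mu\ge0$, each equal to $1$ near $0$, that converge weakly to Lebesgue measure on $[0,\pi/6]$ plus a mass $\frac12$ at $0$. Each resulting $\zeta$ equals $1$ near $0$. They converge uniformly to the positive function

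$$
\cos\big((t-\pi/6)_+\big)+\tfrac12\sin t ,
$$

and $\zeta'(T)\to-\sqrt3/2$. Integration gives

$$
\nu\to\frac12+\frac{\sqrt3}4,\qquad B\to\frac{23\pi}{48}+1-\frac{\sqrt3}8=2.2888\ldots
$$

Meanwhile $200\,\nu\,(1-\cos\frac\pi{20})\to2.2973\ldots$. Fix a member of the sequence for which $\zeta>0$, $B>T$, and

$$
200\,\nu\,\big(1-\cos\tfrac\pi{20}\big)>B. \tag{17}
$$

Let $\varrho=1/10$. First take $\tilde\zeta$ constant, with $\tilde\zeta^2=\nu\sin(\varrho T)/\varrho$, and let $\tilde\eta=\varrho\tilde\zeta\csc\varrho t$. Then $\tilde\eta(T)\tilde\zeta=\nu$, $\tilde p=\varrho\tilde\zeta\cot\varrho t$, and

$$
\int_T^{10T}\big(\tilde\eta^2+\tilde p^2+\varrho^2\tilde\zeta^2\big)=2\nu\cos\varrho T .
$$

So (16) follows from (17).

To obtain the prescribed initial values, change $\tilde\zeta$ monotonically on a short initial interval while keeping the product $\tilde\eta\tilde\zeta$ unchanged. All integrands stay bounded as that interval shrinks, so (16) persists. ∎

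Fix $\zeta$ and $t_1$. The other parameters are chosen in the following order:

1. A large number $Z\ge1$.
2. The functions $\tilde\eta,\tilde\zeta$ of Lemma 4 for $\eta_0=|\chi^\circ|$, where
$$
\chi^\circ\triangleq\Big(-\zeta'(T),\ Z^{-1}\!\int_0^T\mu(\zeta-1)\Big).
$$
This vector is nonzero because $\chi^\circ\cdot(\zeta(T),Z)=\nu$.
3. A small $m\in(0,1)$.
4. A small $t_0\in(0,t_1/2)$.

Put $\Delta=(T-t_0)/N$ and $\tau_k=t_0+k\Delta$. The symbols $O(\cdot)$ and $o(1)$ refer to $N\to\infty$ with these parameters fixed. They are uniform over methods.

### B. The resisting oracle

A unit vector is *fresh* if it is orthogonal to all queries, answers, outputs and chosen vectors seen so far in its space.

Each request for a product with $A$ starts one round, which is played before the answer is given. There are also at most two extra rounds. In round $k$ the adversary chooses

- a unit vector $d_k=(c_k,n_k)\in\mathbb R^2$ and a vector $\varphi_k\in\mathbb R^2$;
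- a fresh image $f_k$ and a fresh data vector $o_k$.

Two further fresh images, $f_0$ and $f_*$, initialize the following linear functions of $x$:

$$
\begin{aligned}
\omega_0&=(\langle f_0,x\rangle,\langle f_*,x\rangle),&
\Delta\,\iota_k&=\langle f_k,x\rangle-d_k\cdot\omega_{k-1},\\
\omega_k&=\omega_{k-1}+\Delta\,\iota_kd_k,&
p_k&=\varphi_k\cdot\omega_k-\iota_k .
\end{aligned} \tag{18}
$$

Thus round $k$ replaces the component of $\omega$ along $d_k$ by $\langle f_k,x\rangle$. We write $\omega_k=(\omega_k^1,\omega_k^2)$.

After the final round $K$, the problem is

$$
y=0,\qquad Ax=\frac\Delta2\sum_{k=1}^Kp_k(x)\,o_k,\qquad h=\text{the indicator function of }\mathcal C .
$$

The polyhedron $\mathcal C$ is defined by

$$
\langle f_0,x\rangle=1,\qquad 0\le\theta(x)\triangleq\langle f_*,x\rangle/Z\le1,
$$

and one further constraint per round. At any time, the adversary answers using the terms of $A$ and the constraints chosen so far.

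*Stage 1.* Choose $f_0$. While $\tau_k\le t_1$, take $d_k=(1,0)$.

*Stage 2.* Choose $f_*$. For each subsequent query $z$, choose $d_k$ with $c_k\ge0$ such that $\omega_{k-1}(z)$ is a multiple of $d_k$.

In both stages, starting from $s_0=t_0$ and $\omega_0^\circ=(1,Z)$, set

$$
\begin{aligned}
s_k&=s_{k-1}+\Delta c_k^2,& \varphi_k&=(c_k\cot s_{k-1},\,0),\\
\omega_k^\circ&=\omega_{k-1}^\circ+\Delta\zeta'(\tau_k)d_k,& b_k&=d_k\cdot\omega_k^\circ,
\end{aligned} \tag{19}
$$

and impose

$$
|\langle f_k,x\rangle|\le(1-\theta(x))\,c_k+\theta(x)\,|b_k| . \tag{20}
$$

In Stage 1, $b_k=c_k=1$, so neither $p_k$ nor (20) involves $f_*$.

*Short ending.* If $\Delta\sum_{j\le k}n_j^2$ reaches $m$ at some round $k\le N$, Stage 2 ends there. Play an extra round with direction $(0,1)$. Then use direction $(1,0)$ for the remaining products up to the $N$th, and for one extra round after $x_N$ is reported. In all these rounds, define $s_k$ and $\varphi_k$ by (19), and impose (20) with $b_k=c_k$. Here $K=N+2$.

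*Long ending.* Otherwise Stage 2 ends after round $N$. Define

$$
\begin{aligned}
\chi_0&=\Big(\cot t_0,\ \frac\Delta Z\sum_{k\le N}\mu(\tau_k)(|b_k|-c_k)\Big),\\
\eta_k&=\chi_{k-1}\cdot d_k,\qquad
\chi_k=\chi_{k-1}-\Delta\big(\eta_k\varphi_k+\mu(\tau_k)d_k\big),
\end{aligned} \tag{21}
$$

with $\mu=0$ beyond $T$. Let $d=\chi_N/|\chi_N|$; we show below that $\chi_N\ne0$. For $N<k\le K=10N+1$, take

$$
d_k=d,\qquad \varphi_k=-\frac{\tilde\eta'(\tau_k)}{\tilde\eta(\tau_k)}\,d,\qquad \omega_k^\circ=\omega_{k-1}^\circ+\Delta\tilde\zeta'(\tau_k)d,\qquad b_k=d\cdot\omega_k^\circ,
$$

and impose $|\langle f_k,x\rangle|\le|b_k|$. The last round is played after $x_{10N}$ is reported.

**Lemma 5.** *All answers agree with the final problem. Moreover, $\|A\|\le1+O(\sqrt\Delta)$, and $|\omega_k(x)|=O(\Delta^{-1/2})$ on $\mathcal C$.*

*Proof.* Let $z$ be a query to $A$ in Stage 1 or 2. After its round, $\omega_k(z)=0$. By freshness, all later $\omega_j(z)$ and $p_j(z)$ vanish.

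For a query made during an ending, the current and all later directions are the same, and $\varphi_j$ is parallel to that direction. Each later $p_j(z)$ then depends only on $\langle f_{j-1},z\rangle$ and $\langle f_j,z\rangle$, which vanish. Answers for $A'$ are correct because later $o_j$ are fresh.

Each later constraint holds at any earlier query or answer that satisfied the constraints then in force. Thus values of $h$ are correct. Each reported projection belongs to the smaller set $\mathcal C$, so it is also the projection onto $\mathcal C$.

Finally,

$$
|\omega_k|^2+(d_k\cdot\omega_{k-1})^2=|\omega_{k-1}|^2+\langle f_k,x\rangle^2 .
$$

Summing gives the bound on $\omega_k$, as well as $|\omega_k|\le\|x\|$ and $\sum_k(d_k\cdot\omega_{k-1})^2\le\|x\|^2$. Hence

$$
\|A\|\le1+\tfrac\Delta2\Big(\sum_k|\varphi_k|^2\Big)^{1/2}=1+O(\sqrt\Delta).\qquad∎
$$

The norm bound is known before play begins, and the adversary divides $A$ by it. This changes all errors by a factor $1+o(1)$, which we suppress.

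For sequences, write $(p,p')=\Delta\sum_kp_kp'_k$ and $\|p\|_\Delta^2=(p,p)$. On $\mathcal C$ we have $\Psi=\frac\Delta8\|p\|_\Delta^2$. By compactness, there is a minimizer $\hat x$ in the span of $f_*,f_0,\dots,f_K$. We may assume that the reported image $x$ lies in $\mathcal C$, since otherwise its error is infinite. Then

$$
N^2\,\frac{\Psi(x)-\Psi(\hat x)}{\|\hat x\|^2}=\frac{(T-t_0)^2}8\cdot\frac{\|p(x)\|_\Delta^2-\|p(\hat x)\|_\Delta^2}{\Delta\|\hat x\|^2}. \tag{22}
$$

**Lemma 6.** *Suppose that $\eta_k=\chi_{k-1}\cdot d_k$ and $\chi_k=\chi_{k-1}-\Delta(\eta_k\varphi_k+\psi_k)+O(\Delta^2)$ for some vectors $\chi_k,\psi_k\in\mathbb R^2$. If $x$ is in $\mathcal C$ or $\mathcal C-\mathcal C$, then*

$$
(\eta,p(x))=\chi_0\cdot\omega_0-\chi_K\cdot\omega_K-\Delta\sum_k\psi_k\cdot\omega_k+o(1).
$$

*Proof.* By (18),

$$
\Delta\eta_kp_k=\chi_{k-1}\cdot\omega_{k-1}-\chi_k\cdot\omega_k+(\chi_k-\chi_{k-1}+\Delta\eta_k\varphi_k)\cdot\omega_k .
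$$

Sum over $k$. By Lemma 5, the remainders total $O(\sqrt\Delta)$. ∎

### C. Main results

We show that, in either ending, the last fraction in (22) exceeds $1$ by a margin that does not depend on $t_0$.

**Short ending: the error.** Here $\Delta\sum n_k^2=m+o(1)$ and $s_K=T-m+o(1)$. The point $x^\bullet=f_0+\sum c_kf_k$ lies in $\mathcal C$. It has $\omega_k=(1,0)$ and $p_k=c_k\cot s_{k-1}$. Therefore

$$
\|p(x^\bullet)\|_\Delta^2=\cot t_0-\cot s_K-(s_K-t_0)+o(1).
$$

Apply Lemma 6 with $\chi_k=(\csc s_k,0)$ and $\psi_k=0$. Since $\omega_K^1(x_N)=\langle f_K,x_N\rangle=0$,

$$
(\eta,p(x_N))=\csc t_0+o(1),\qquad \|\eta\|_\Delta^2=\cot t_0-\cot s_K+o(1).
$$

Use $\|p\|_\Delta^2\ge2(\eta,p)-\|\eta\|_\Delta^2$, $\csc t_0\ge\cot t_0$ and $\tan m\ge m$. This gives

$$
\|p(x_N)\|_\Delta^2-\|p(\hat x)\|_\Delta^2\ge s_K-t_0+2\cot s_K-o(1)\ge T-t_0+m-o(1). \tag{23}
$$

*Proof of the lower bound in Theorem 1.* Play $N+1$ rounds with $d_k=(1,0)$ and $b_k=1$, the last one after the output. The calculation (23) applies with $m=0$. The constraints give $\Delta\|\hat x\|^2\le T-t_0+o(1)$. By (22), every method has $N^2\mathcal E_N\ge(T-t_0)^2/8-o(1)$. Let $N\to\infty$ and then $t_0\to0$. ∎

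**Short ending: the distance to the solution.** We next bound $\|\hat x\|$. In this argument, $C$ denotes constants that depend only on $\zeta$ and $t_1$.

Let $v=\hat x-x^\bullet$, and evaluate $\omega_k$, $\iota_k$ and $p_k$ at $v$. Put

$$
P=\|p\|_\Delta,\qquad E=\Delta\!\!\sum_{\text{Stage 1}}\!\!|\omega_k^1|,\qquad I^2=\Delta\!\!\sum_{\text{later rounds}}\!\!\iota_k^2,\qquad U=\max_{0\le k\le K}|\omega_k^2| .
$$

The extra round with direction $(0,1)$ forces $\omega_K^2=0$. Since $\omega_k^2-\omega_{k-1}^2=\Delta n_k\iota_k$, the Cauchy–Schwarz inequality gives, for large $N$,

$$
U^2\le2mI^2. \tag{24}
$$

By (19), $|b_k|\le C+Z|n_k|$. Also $Z\theta(\hat x)=\omega_0^2\le U$. Thus (20) yields

$$
|\langle f_k,\hat x\rangle|\le c_k+CU/Z+U|n_k| . \tag{25}
$$

Apply Lemma 6 with $\chi_k=(\cot s_k,0)$ and $\psi_k=(c_k^2,0)$, so that $\eta=p(x^\bullet)$. We have $\omega_0^1=0$, $\omega_K^1\le0$ and $\cot s_K>0$. Since $\Psi(\hat x)\le\Psi(x^\bullet)$,

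$$
\tfrac12P^2\le-(p(x^\bullet),p(v))\le\Delta\sum_kc_k^2\omega_k^1+o(1).
$$

In Stage 1, $-2\le\omega_k^1\le0$. Those rounds contribute $-E$, and $E\le2T$. In later rounds, (25) gives

$$
c_k^2\omega_k^1=c_k\langle f_k,v\rangle-c_kn_k\omega_k^2\le CU .
$$

Hence

$$
P^2+E\le CU+o(1). \tag{26}
$$

Some round $j$ with $t_1/2\le\tau_j\le t_1$ has $|\omega_j^1|\le CE$. For $k>j$,

$$
\omega_k^1-\omega_{k-1}^1=\Delta c_k\iota_k,\qquad \iota_k=c_k\cot(s_{k-1})\,\omega_k^1-p_k,\qquad |\cot s_{k-1}|\le C .
$$

The discrete Gronwall inequality gives $|\omega_k^1|\le C(P+E)$, and so $I\le C(P+E)$. Combining this with (24), (26) and $E\le2T$ gives $U^2\le CmU+o(1)$. Thus $U\le Cm+o(1)$.

Squaring and summing (25), we obtain

$$
\Delta\|\hat x\|^2\le T-m-t_0+Cm\big(Z^{-1}+\sqrt m\big)+o(1).
$$

Choose $Z$ large and $m$ small enough that $C(Z^{-1}+\sqrt m)\le1$. Then $\Delta\|\hat x\|^2\le T-t_0+o(1)$. By (22) and (23), the short ending implies

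$$
N^2\mathcal E_N\ge\frac{(T-t_0)^2}8\Big(1+\frac mT\Big)-o(1). \tag{27}
$$

**Long ending.** Write $\approx$ for equality up to $C'\sqrt m+o(1)$. The constant $C'$ may depend on $Z$ and the fixed functions, but not on $m$ or $t_0$. Because the threshold $m$ was not reached,

$$
\Delta\sum_{k\le N}|d_k-(1,0)|^2\le2m,\qquad |s_k-\tau_k|\le m\quad(k\le N). \tag{28}
$$

The point $x^\circ=f_0+Zf_*+\sum b_kf_k$ belongs to $\mathcal C$, and $\omega_k(x^\circ)=\omega_k^\circ$.

On $[t_0,T]$, put $\eta(t)=\zeta(t)\cot t-\zeta'(t)$. This function satisfies

$$
\eta'+\eta\cot t=-\mu,\qquad \eta(t_0)=\cot t_0,\qquad \eta(T)=-\zeta'(T). \tag{29}
$$

In Stage 1, $d_k=(1,0)$ exactly, and the first coordinate of (21) is a consistent discretization of (29). The errors there are $o(1)$. In Stage 2, all coefficients are bounded independently of $t_0$. Thus (28), the Cauchy–Schwarz inequality and the discrete Gronwall inequality give

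$$
\omega_k^\circ\approx(\zeta(\tau_k),Z),\qquad \chi_k\approx(\eta(\tau_k),\chi_2^\circ)
$$

uniformly for $k\le N$. In the norm $\|\cdot\|_\Delta$ over Stage 2, they also give

$$
b_k\approx\zeta(\tau_k),\qquad \eta_k\approx\eta(\tau_k),\qquad p_k(x^\circ)\approx\eta(\tau_k).
$$

In particular, $\chi_N\approx\chi^\circ$. So $\chi_N\neq0$ for small $m$ and large $N$, and

$$
|\chi_N|\approx\tilde\eta(T),\qquad d\cdot\omega_N^\circ\approx\tilde\zeta(T).
$$

For $k>N$, the vector $\chi_k$ stays parallel to $d$, and

$$
\eta_{k+1}=\eta_k\big(1+\Delta\,\tilde\eta'(\tau_k)/\tilde\eta(\tau_k)\big).
$$

Hence, uniformly in these rounds, $\eta_k\approx\tilde\eta(\tau_k)$, $b_k\approx\tilde\zeta(\tau_k)$ and $p_k(x^\circ)\approx\tilde p(\tau_k)$. Note that $\tau_K\le10T$ for large $N$.

Apply Lemma 6 to $x_{10N}$, using (21) and $\psi_k=\mu(\tau_k)d_k$. The terminal term vanishes because $d\cdot\omega_K=\langle f_K,x_{10N}\rangle=0$. Since $\mu\ge0$, we may bound $d_k\cdot\omega_k=\langle f_k,x_{10N}\rangle$ by (20). The second coordinate of $\chi_0$ cancels all terms containing $\theta$. We obtain

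$$
\Delta\sum_k\eta_kp_k(x_{10N})\ge\Lambda-o(1),
$$

where

$$
\Lambda\triangleq\cot t_0-\Delta\sum_{k\le N}\mu(\tau_k)c_k\approx\cot t_0-\int_{t_0}^T\mu .
$$

Integration by parts using (29) gives

$$
\int_{t_0}^T\eta^2=\cot t_0+\zeta(T)\zeta'(T)-\int_{t_0}^T\mu\zeta .
$$

Since $\zeta=1$ on $[0,t_0]$, it follows that $\Lambda-\int_{t_0}^T\eta^2\approx\nu$. Therefore

$$
\begin{aligned}
\|p(x_{10N})\|_\Delta^2-\|p(\hat x)\|_\Delta^2
&\ge2\Lambda-\Delta\sum_k\eta_k^2-\|p(x^\circ)\|_\Delta^2-o(1)\\
&\ge\Gamma-C'\sqrt m-o(1).
\end{aligned}
$$

By the constraints, convexity of the square, and $B>T$,

$$
\Delta\|\hat x\|^2\le\max\Big\{\Delta\sum_{k\le N}c_k^2,\ \Delta\sum_{k\le N}b_k^2\Big\}+\Delta\sum_{k>N}b_k^2+o(1)\le B'+C'\sqrt m+o(1).
$$

By (22), the long ending implies

$$
(10N)^2\mathcal E_{10N}\ge\frac{(T-t_0)^2}8\cdot\frac{100\,(\Gamma-C'\sqrt m)}{B'+C'\sqrt m}-o(1). \tag{30}
$$

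*Proof of Theorem 3.* Fix $Z$ as required for (27). By (16), we can then fix $m$ so small that (27) holds and the last fraction in (30) exceeds $1$.

Every method meets one of the two endings. Hence, for some $\epsilon_0>0$ independent of $t_0$,

$$
\max\{N^2\mathcal E_N,(10N)^2\mathcal E_{10N}\}\ge\frac{(T-t_0)^2}8(1+\epsilon_0)-o(1),
$$

uniformly over methods. Choose $t_0$ so small that $(T-t_0)^2(1+\epsilon_0)>T^2$. Since $T^2/8=\pi^2/32$, the theorem follows. ∎
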